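# Technical Note—A One-Induction Proof of the Convergence Rate of Stochastic Approximation with Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error bound of Hu and Fu (2025) for strongly convex stochastic approximation in which the gradient estimates have decaying bias and possibly growing variance. We show that the bound, written for the root-mean-square error and without its remainder terms, can serve as its own induction hypothesis. The resulting proof uses no auxiliary lemma, fixed point, or estimate of a sum of products. It also removes the step-size restrictions and reduces both leading coefficients.

**Keywords:** stochastic approximation • convergence rate • finite-time analysis • biased gradients

## 1. Introduction

When gradients are estimated by finite differences with shrinking perturbations, the bias of the estimates decreases while their variance increases (Kiefer and Wolfowitz 1952, Spall 1992). For strongly convex objectives, Hu and Fu (2025, theorem 1) bound the error of the resulting stochastic approximation (SA) iterates by a transient term, a bias term, a noise term, and lower-order remainders. Their proof builds on Hu et al. (2024). It derives a nonlinear one-step inequality and compares the error with the orbit of a sequence of contractions. It then estimates the fixed points of these contractions and their increments, and sums the increments with a lemma proved by integral comparison. In this note, we replace everything after the one-step inequality by one short induction.

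The argument has several antecedents. Dalalyan and Karagulyan (2019, lemma 1) solve a one-step inequality of the same form with constant coefficients. For diminishing step-sizes, the usual object of study is a linear recursion for the mean-square error, which is either unrolled (see the survey of Chen and Maguluri 2026) or handled by the lemma of Chung (1954). Verifying a proposed bound on such a linear recursion by induction is a standard device (e.g., Nemirovski et al. 2009). The closest instances are Jiang et al. (2024, theorem 2.1), whose generalization of Chung's lemma propagates a slowly varying rate plus a transient, and Jentzen and von Wurstemberger (2018, lemma 3.1), who start the induction at a late index. We use both ideas. Our contribution is to run the induction directly on the nonlinear, time-varying inequality, treating the transient, bias, and noise together.

Section 2 states the assumptions on the objective, and Section 3 contains the theorem and its proof. Section 4 records some consequences, and Section 5 gives closing remarks.

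## 2. Problem Setting

We work in the setting of Hu and Fu (2025) and keep their labels. The problem is

$$\min_{\theta\in\Theta}F(\theta),\tag{1}$$

where $\Theta$ is either $\Re^d$ or a compact convex subset of it. Write $G=\nabla F$ and $H=\nabla^2F$, and let $\|\cdot\|$ be the Euclidean norm.

**Assumption A1** (Differentiability). *$F$ is of class $C^2$ on $\Theta$.*

**Assumption A2** (Lipschitz Smoothness). *$G$ is $M$-Lipschitz on $\Theta$ for some $M>0$.*

**Assumption A3** (Strong Convexity). *For some $m>0$, $H(\theta)\succeq mI$ throughout $\Theta$.*

We denote the unique solution of (1) by $\theta^*$.

## 3. Convergence Rate Analysis by Direct Induction

The SA iteration is

$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-a_kg_k(\theta_k)\big),\qquad k\ge1,\tag{2}$$

where $\Pi_\Theta$ is the Euclidean projection onto $\Theta$ and $g_k(\theta_k)$ estimates $G(\theta_k)$. As is implicit in Hu and Fu (2025), the initial point $\theta_1\in\Theta$ has a finite second moment. With $\mathcal F_k=\sigma\{\theta_1,\dots,\theta_k\}$, decompose

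$$g_k(\theta_k)=G(\theta_k)+b_k+\epsilon_k,$$

where the bias $b_k=E[g_k(\theta_k)\mid\mathcal F_k]-G(\theta_k)$ is $\mathcal F_k$-measurable and the noise satisfies $E[\epsilon_k\mid\mathcal F_k]=0$. The step-sizes are $a_k=a/k^\alpha$.

**Assumption A4.** *$\theta^*$ lies in the interior of $\Theta$.*

**Assumption A5.** *For all $k\geq 1$, $E[\|b_k\|^2]\le C_1k^{-2q_1}$ and $E[\|\epsilon_k\|^2]\le C_2k^{2q_2}$, where $C_1,C_2,q_1>0$ and $q_2<\alpha/2$.*

Assumptions A1–A4 enter only through three standard inequalities. For $\theta\in\Theta$ and $\eta=\theta-\theta^*$,

$$\eta^TG(\theta)\ge m\|\eta\|^2,\qquad\|G(\theta)\|\le M\|\eta\|,\qquad F(\theta)-F(\theta^*)\le\frac M2\|\eta\|^2.\tag{3}$$

Indeed, $G(\theta^*)=0$ by Assumption A4. The first inequality then follows from $G(\theta)=\int_0^1H(\theta^*+t\eta)\eta\,dt$, the second from Assumption A2, and the third by integrating the second along the segment from $\theta^*$ to $\theta$. The first two also give $m\le M$.

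The result of Hu and Fu (2025, theorem 1) is as follows. Suppose that Assumptions A1–A5 hold, $\alpha\in(0,1)$, and $0<\rho<m$. Suppose also that every step-size satisfies $a_k<\min\{2(m-\rho)/M^2,1/(2\rho)\}$ and $(1+Ma_k)/\sqrt{1-2\rho a_k}\le2$. Then, for some $\mathcal C>0$,

$$E[\|\theta_k-\theta^*\|]\le\mathcal Ce^{-\rho\sum_{i=1}^{k-1}a_i}+\frac{2\sqrt{C_1}}{\rho}k^{-q_1}+\sqrt{\frac{C_2}{\rho}}\,a_k^{1/2}k^{q_2}+o(k^{-q_1})+o(a_k^{1/2}k^{q_2}),\tag{4}$$

and $\sqrt{E[F(\theta_k)-F(\theta^*)]}$ is at most $\sqrt{M/2}$ times a bound of the same form. (The step-sizes in the exponent are printed there as $\alpha_i$.) Because the mean error is at most the root-mean-square error, both conclusions are contained in the next theorem.

**Theorem 1** (Diminishing Step-Sizes). *Under Assumptions A1–A5, for any $a>0$, $\alpha\in(0,1)$, and $\rho\in(0,m)$, there is a constant $\mathcal C>0$ such that for every $k\ge1$,*

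$$\sqrt{E[\|\theta_k-\theta^*\|^2]}\ \le\ R_k:=\underbrace{\mathcal Ce^{-\rho\sum_{i=1}^{k-1}a_i}}_{x_k}+\underbrace{\frac{\sqrt{C_1}}{\rho}k^{-q_1}}_{y_k}+\underbrace{\sqrt{\frac{C_2}{2\rho}}\,a_k^{1/2}k^{q_2}}_{z_k}.\tag{5}$$

*Moreover, $\sqrt{E[F(\theta_k)-F(\theta^*)]}\le\sqrt{M/2}\,R_k$.*

**Proof.** Put $\eta_k=\theta_k-\theta^*$, $r_k=\sqrt{E[\|\eta_k\|^2]}$, and $\kappa_k=\sqrt{1-2ma_k+M^2a_k^2}$. Expanding the square and using (3) gives $\|\eta_k-a_kG(\theta_k)\|\le\kappa_k\|\eta_k\|$. The projection does not increase the distance to $\theta^*$, and $\epsilon_k$ is orthogonal in $L^2$ to every square-integrable $\mathcal F_k$-measurable vector. Hence, by the triangle inequality in $L^2$ and Assumption A5,

$$r_{k+1}^2\le E[\|\eta_k-a_kG(\theta_k)-a_kb_k\|^2]+a_k^2E[\|\epsilon_k\|^2]\le(\kappa_kr_k+\rho a_ky_k)^2+2\rho a_kz_k^2.\tag{6}$$

In particular, because $r_1$ is finite, so is every $r_k$.

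Let $p=\max\{q_1,\alpha/2-q_2\}$. In one step, $x_k$ is multiplied by $e^{-\rho a_k}\ge1-\rho a_k$, whereas $y_k$ and $z_k$ are multiplied by at least $(1+1/k)^{-p}\ge e^{-p/k}\ge1-p/k$. Therefore,

$$R_k-R_{k+1}\le\rho a_kx_k+\frac pkR_k.\tag{7}$$

Because $\rho<m$ and both $a_k^2$ and $1/k$ are $o(a_k)$, there is an integer $K\geq 1$ such that

$$\kappa_k^2\le1-2\rho a_k-\frac{2p}{k}\qquad\text{for all }k\ge K.\tag{8}$$

Choose $\mathcal C$ large enough that $r_k\le x_k$ for $k\le K$. Now let $k\ge K$ and assume $r_k\le R_k$. Using $y_k,z_k\le R_k$ and $2\kappa_k\le1+\kappa_k^2\le2-\rho a_k$ in the second line, we obtain

$$\begin{aligned}
r_{k+1}^2&\le\kappa_k^2R_k^2+\rho a_ky_k(2\kappa_kR_k+\rho a_ky_k)+2\rho a_kz_k^2&&\text{by (6)}\\
&\le\Big(1-2\rho a_k-\frac{2p}k\Big)R_k^2+2\rho a_k(y_k+z_k)R_k&&\text{by (8)}\\
&=R_k^2-2R_k\Big(\rho a_kx_k+\frac pkR_k\Big)\\
&\le R_k^2-2R_k(R_k-R_{k+1})&&\text{by (7).}
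\end{aligned}$$

The last expression equals $R_{k+1}^2-(R_k-R_{k+1})^2$. Thus $r_{k+1}\le R_{k+1}$, and (5) follows by induction. The third inequality in (3) then gives the bound on the objective values. □

The proof can be read as a division of the contraction $ma_k$ that one gradient step provides. A portion $\rho a_k$ shrinks the transient and offsets the new bias and noise. The remaining portion $(m-\rho)a_k$ eventually covers both the discretization error $M^2a_k^2/2$ and the relative decay $p/k$ of the target, which is what (8) says.

The shortest other route that we know of passes through Chung's lemma. For $k\ge K$, convexity of the square turns (6) into the linear recursion

$$r_{k+1}^2\le(1-\rho a_k)r_k^2+\rho a_k(y_k^2+2z_k^2).$$

To reach (4) from there, one must prove Chung's lemma with its exact leading constant, apply it to two forcing terms, and take square roots. The lemma alone needs an induction comparable to the one above. This linearization also loses a factor $\sqrt2$ in the noise term and halves the exponent of the transient, which must then be absorbed into the remainders. The direct induction avoids these extra steps and both losses.

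The same computation yields the constant step-size result of Hu and Fu (2025, corollary 1), again with smaller coefficients.

**Corollary 1** (Constant Step-Sizes). *Suppose that Assumptions A1–A4 hold, $0<\rho<m$, and $a_k=a\in(0,2(m-\rho)/M^2]$. If $E[\|b_k\|^2]\le C_1$ and $E[\|\epsilon_k\|^2]\le C_2$ for all $k$, then*

$$\sqrt{E[\|\theta_k-\theta^*\|^2]}\le(1-\rho a)^{k-1}\sqrt{E[\|\theta_1-\theta^*\|^2]}+\frac{\sqrt{C_1}}\rho+\sqrt{\frac{C_2a}{2\rho}},$$

*and $\sqrt{E[F(\theta_k)-F(\theta^*)]}$ is at most $\sqrt{M/2}$ times the right-hand side.*

**Proof.** Take $\alpha=q_1=q_2=p=0$. The condition on $a$ is (8) with $K=1$, and it implies $2\rho a\le1$. Redefine $x_k=(1-\rho a)^{k-1}r_1\geq 0$. Then $r_1\le R_1$ and (7) holds with equality, so the induction applies unchanged. □

## 4. Consequences of the Bound

Nothing in this section is needed for the proof of Theorem 1.

### 4.1. Finite-Difference Estimators

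Consider central differences with perturbation sizes $c_k=c/k^\gamma$, where $c>0$ and $0<\gamma<\alpha/2$. Suppose that the third partial derivatives of $F$ are continuous and bounded by $L$ on a convex open set containing all evaluation points. Suppose also that the measurement errors have conditional mean zero and conditional variance at most $\sigma^2$. Then $E[\|b_k\|^2]\le dL^2c_k^4/36$ and $E[\|\epsilon_k\|^2]\le d\sigma^2/c_k^2$ (Hu and Fu 2025, section 4.1). Theorem 1 gives, for every $k\geq 1$,

$$r_k\le\mathcal Ce^{-\rho\sum_{i=1}^{k-1}a_i}+\frac{\sqrt d\,L}{6\rho}c_k^2+\frac{\sqrt d\,\sigma}{\sqrt{2\rho}}\frac{a_k^{1/2}}{c_k}.$$

### 4.2. Observations

(i) *The index $K$ is explicit and does not depend on $\theta_1$.* Condition (8) holds once $M^2a_k\le m-\rho$ and $2p/k\le(m-\rho)a_k$. We may therefore take any integer

$$K\ge\max\bigg\{\Big(\frac{M^2a}{m-\rho}\Big)^{1/\alpha},\ \Big(\frac{2p}{(m-\rho)a}\Big)^{1/(1-\alpha)}\bigg\}.$$

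(ii) *Under the step-size conditions of Hu and Fu, the initial error enters $\mathcal C$ with coefficient one.* If $a\le2(m-\rho)/M^2$, then $\kappa_k\le\sqrt{1-2\rho a_k}\le e^{-\rho a_k}$ for all $k$. Hence (6) gives

$$r_{k+1}\le e^{-\rho a_k}r_k+a_k\big(\sqrt{C_1}k^{-q_1}+\sqrt{C_2}k^{q_2}\big).$$

Multiplying by $e^{\rho\sum_{i=1}^ka_i}$ and telescoping shows that the requirement $r_k\le x_k$ for $k\le K$ is met by

$$\mathcal C=r_1+\sum_{k=1}^{K-1}a_k\big(\sqrt{C_1}k^{-q_1}+\sqrt{C_2}k^{q_2}\big)e^{\rho\sum_{i=1}^ka_i}.$$

The sum can be large. However, it does not involve $\theta_1$, and its contribution to (5) decays faster than any power of $k$.

(iii) *The bias and noise coefficients in (5) cannot be reduced below their limits as $\rho\uparrow m$.* Take $\Theta=\Re$, $F(\theta)=m\theta^2/2$, $\theta_1=0$, and $a\le1/m$. If $g_k(\theta_k)=m\theta_k-\sqrt{C_1}k^{-q_1}$, then $\theta_k\ge0$ and

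$$r_{k+1}-r_k=a_k\big(\sqrt{C_1}k^{-q_1}-mr_k\big).$$

If instead $g_k(\theta_k)=m\theta_k+\sqrt{C_2}k^{q_2}\xi_k$ with independent symmetric signs $\xi_k$, then

$$r_{k+1}^2-r_k^2\ge a_k\big(C_2a_kk^{2q_2}-2mr_k^2\big).$$

In both cases $r_k\to0$ by Theorem 1, so $r_{k+1}\le r_k$ infinitely often. At those indices, $r_k\ge\sqrt{C_1}k^{-q_1}/m$ in the first case and $r_k\ge\sqrt{C_2/(2m)}\,a_k^{1/2}k^{q_2}$ in the second. The other terms of (5) can be made negligible, because the first example satisfies Assumption A5 for every $q_2<\alpha/2$ and the second for every $q_1>0$.

## 5. Conclusions

The error bound of Hu and Fu (2025) follows from the one-step inequality (6) by a single induction on the bound itself. The argument covers projected and unconstrained iterations, as well as diminishing and constant step-sizes. It leaves no remainder terms, and its bias and noise coefficients approach the best possible values for the root-mean-square error as $\rho\uparrow m$.

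## References

Chen Z, Maguluri ST (2026) Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. Preprint, https://arxiv.org/abs/2605.31309.

Chung KL (1954) On a stochastic approximation method. *Ann. Math. Statist.* 25(3):463–483.

Dalalyan AS, Karagulyan A (2019) User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes Appl.* 129(12):5278–5311.

Hu J, Fu MC (2025) Technical note—On the convergence rate of stochastic approximation for gradient-based stochastic optimization. *Oper. Res.* 73(2):1143–1150. Published online March 8, 2024.

Hu J, Song M, Fu MC (2024) Quantile optimization via multiple time-scale local search for black-box functions. *Oper. Res.*, Articles in Advance.

Jentzen A, von Wurstemberger P (2018) Lower error bounds for the stochastic gradient descent optimization algorithm: Sharp convergence rates for slowly and fast decaying learning rates. Preprint, https://arxiv.org/abs/1803.08600.

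Jiang L, Li X, Milzarek A, Qiu J (2024) A generalized version of Chung's lemma and its applications. Preprint, https://arxiv.org/abs/2406.05637.

Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23(3):462–466.

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4):1574–1609.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37(3):332–341.
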